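\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\Cp}{Cap}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Recurrence and Transience of Affine SDEs]
{Recurrence, Transience and Limit Sets of Exponentially Stable Linear Differential Equations with State--independent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finite--dimensional affine stochastic differential equations whose drift matrix is continuous, bounded and uniformly exponentially stable, and whose diffusion matrix is an arbitrary continuous function of time. For constant or periodic drift, Appleby, Cheng and Rodkina classified solutions as convergent, bounded or unbounded. We resolve the unbounded class. Either the norm of the solution tends to infinity a.s., or its limit inferior is zero a.s., and a capacity on the time axis, with an explicit kernel, decides which. A weighted capacity identifies every limit point of the path. The criterion reduces to an integral test when the noise intensity is bounded, or when the three largest singular values of the diffusion matrix are comparable. We also give integral tests for noise of any rank when the drift is constant and the diffusion matrix is a fixed matrix times a positive non--decreasing function which grows by a bounded factor per unit time. Unlike boundedness, escape to infinity depends on the drift matrix and on the directions in which the noise acts.
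\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the long--run behaviour of the paths of
\begin{equation}\label{eq.X}
dX(t)=A(t)X(t)\,dt+\sigma(t)\,dB(t),\quad t\geq0;\qquad X(0)=\xi\in\R^d .
\end{equation}
Here $B$ is an $r$--dimensional standard Brownian motion, and the coefficients are deterministic with
\begin{equation}\label{eq.cns}
A\in C([0,\infty);\R^{d\times d}),\qquad \sigma\in C([0,\infty);\R^{d\times r}).
\end{equation}
Let $\Psi(t,s)$ be the transition matrix of the unperturbed equation $x'=A(t)x$. We assume that there are $a,\lambda>0$ and $K\geq1$ such that
\begin{equation}\label{eq.stab}
\|A(t)\|\leq a,\qquad \|\Psi(t,s)\|\leq Ke^{-\lambda(t-s)},\qquad 0\leq s\leq t.
\end{equation}
This covers every asymptotically stable equation with constant or periodic $A$.

Chan and Williams~\cite{CW} and Chan~\cite{Chan} found how fast a monotone noise intensity must fade for solutions to converge. Monotonicity was relaxed by Appleby, Gleeson and Rodkina~\cite{AGR}. Criteria for the convergence and boundedness of Gaussian Markov sequences can be found in Buldygin and Solntsev~\cite{BS}. Our starting point is the main theorem of Appleby, Cheng and Rodkina~\cite{ACR}, which treats constant or periodic $A$ by means of the series
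\[
S(\epsilon)=\sum_{n}\vartheta_n e^{-\epsilon^2/(2\vartheta_n^2)},\qquad
\vartheta_n^2=\int_n^{n+1}\|\sigma(s)\|_F^2\,ds .
\]
It states that $\limsup_{t\to\infty}\|X(t)\|$ is a.s.\ zero, lies between two positive constants, or is infinite, according as $S(\epsilon)$ is finite for all, for some but not all, or for no $\epsilon>0$. Nonlinear versions appear in \cite{ACRscalar,ACRnonlin}, and related results for Volterra equations in \cite{AL}.

The third class contains solutions of very different kinds. It is shown in \cite{ACR} that unbounded solutions keep returning near the equilibrium if $\vartheta_n\to0$ or $d=1$. An example there, with $A=-I_d$, $d\geq3$ and $\sigma$ a multiple of $I_d$, shows that they can also tend to infinity. That example is a rescaled and time--changed Brownian motion, so it belongs to the setting of the Dvoretzky--Erd\H{o}s test~\cite{DE}. Recurrence has also been characterised when $A$ and $\sigma$ are both constant (Erickson~\cite{Er}) or both periodic (Nevel'son~\cite{Nev}), under non--degeneracy conditions. None of these results decides the question for a general growing, irregular or degenerate $\sigma$.

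We decide it under \eqref{eq.cns} and \eqref{eq.stab} alone. Call $X$ \emph{recurrent} if $\liminf_{t\to\infty}\|X(t)\|=0$ a.s., and \emph{transient} if $\|X(t)\|\to\infty$ a.s. Let $\Sigma(s,t)$ be the covariance of $X(t)$ given $X(s)$. We prove that $X$ is always recurrent or transient, and that it is transient exactly when the capacity of $[T,\infty)$ for the kernel
\[
\left(\frac{\det(I_d+\Sigma(0,t))}{\det(I_d+\Sigma(s,t))}\right)^{1/2},\qquad s\leq t,
\]
tends to zero as $T\to\infty$. More generally, we determine the set of all limit points of the path, whether or not the path is bounded. As a by--product, the two constants in the bounded case of \cite{ACR} are replaced by an exact value.

The general criterion is variational, so we also evaluate it. If the three largest singular values of $\sigma(t)$ are comparable, uniformly in $t$, then $X$ is transient if and only if
\begin{equation}\label{eq.test}
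\int_0^\infty\frac{1+\|\sigma(t)\|_F^2}{\sqrt{\det(I_d+\Sigma(0,t))}}\,dt<+\infty .
\end{equation}
This needs no monotonicity or growth condition, and it is false with two singular values in place of three. In the plane, uniformly well--conditioned noise never produces transience, but degenerate noise can. For instance, the energy of the oscillator $x''+x'+x=(1+t)^\alpha\dot B$, $\alpha\geq0$, tends to infinity a.s.\ precisely when $\alpha>3/2$.

Two earlier ideas underlie the proofs. The comparison of hitting probabilities with capacity, by second moments in one direction and the law of the first hit in the other, follows Benjamini, Pemantle and Peres~\cite{BPP}. Capacities of time sets are used there for visits to a single state, and by Khoshnevisan and Xiao~\cite{KX} for zeros of L\'evy processes. The description of symmetric star--shaped cluster sets through a Gaussian rate function comes from work on the law of the iterated logarithm, such as Einmahl and Kuelbs~\cite{EK}. In \eqref{eq.X} the covariance can be very large in some directions and very small in others, so both effects occur together. Our key estimate treats them with one kernel on the time axis, with constants independent of $\sigma$.

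Section~\ref{sec.main} states the general results and Section~\ref{sec.explicit} the explicit tests. The key estimate is proved in Section~\ref{sec.key}, and the remaining sections deduce the theorems from it.

\section{Discussion and Statement of Main Results}\label{sec.main}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The singular values of a matrix $M$ are $s_1(M)\geq s_2(M)\geq\cdots$, with $s_i(M)=0$ when $i$ exceeds the rank. Symmetric matrices are ordered as quadratic forms. The positive constants $c,C$ may change from line to line, and $f_1\asymp f_2$ means $cf_2\leq f_1\leq Cf_2$. We take $\inf\emptyset=+\infty$ and $e^{-\infty}=0$.

For $0\leq s\leq t$ put
\begin{gather*}
\Sigma(s,t)=\int_s^t\Psi(t,u)\sigma(u)\sigma(u)^T\Psi(t,u)^T\,du,\qquad \Sigma(t)=\Sigma(0,t),\\
g(s,t)=\det(I_d+\Sigma(s,t))^{-1/2}.
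\end{gather*}
Since $\Sigma(s,t)$ decreases in $s$,
\begin{equation}\label{eq.gmono}
g(s,t)\leq g(s',t)\leq g(t,t)=1,\qquad s\leq s'\leq t.
\end{equation}
For $x\in\R^d$ and $\delta>0$ define
\begin{gather*}
J_{x,\delta}(t)=\inf\left\{\tfrac12\|v\|^2:\ \|\Sigma(t)^{1/2}v-x\|<\delta\right\}\in[0,\infty],\\
k_{x,\delta}(s,t)=\frac{g(s,t)}{g(0,t)}\left(1+\frac{e^{J_{x,\delta}(t)}-1}{1+(t-s)^2}\right),\qquad s\leq t.
\end{gather*}
The function $J_{x,\delta}$ is upper semicontinuous, hence Borel. The energy of a finite measure $\nu$ and the capacity of an interval $E\subseteq[0,\infty)$ are
\[
\mathcal{E}_{x,\delta}(\nu)=\iint_{s\leq t}k_{x,\delta}(s,t)\,\nu(ds)\nu(dt),\qquad
\Cp_{x,\delta}E=\sup_\nu\frac1{\mathcal{E}_{x,\delta}(\nu)},
\]
where the supremum is over probability measures with compact support in $E$. When $x=0$ we have $J_{0,\delta}=0$ and we drop the subscripts, so that $k(s,t)=g(s,t)/g(0,t)$.

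\subsection{Main results}
The \emph{limit set} of a path is the set of $x\in\R^d$ such that $X(t_j)\to x$ for some sequence $t_j\to\infty$. It is empty exactly when $\|X(t)\|\to\infty$.

\begin{theorem}\label{thm.limit}
Suppose that \eqref{eq.cns} and \eqref{eq.stab} hold. For each $\xi\in\R^d$, the limit set of the solution of \eqref{eq.X} is a.s.\ equal to
\[
\LL=\left\{x\in\R^d:\ \lim_{T\to\infty}\Cp_{x,\delta}[T,\infty)>0\text{ for every }\delta>0\right\}.
\]
If $x\in\LL$ and $-1\leq b\leq1$, then $bx\in\LL$.
\end{theorem}

To state the resulting classification, let
\begin{gather*}
\kappa=\lim_{T\to\infty}\Cp[T,\infty),\\
\epsilon_*=\inf\left\{\epsilon>0:\int_0^\infty\exp\left(-\frac{\epsilon^2}{2\|\Sigma(t)\|}\right)dt<+\infty\right\},
\end{gather*}
where the integrand is zero when $\Sigma(t)=0$.

\begin{theorem}\label{thm.class}
Suppose that \eqref{eq.cns} and \eqref{eq.stab} hold, and let $X$ solve \eqref{eq.X}. Exactly one of the following cases occurs.
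\begin{itemize}
\item[(A)] $\epsilon_*=0$. Then $\lim_{t\to\infty}X(t)=0$ a.s.
\item[(B)] $0<\epsilon_*<+\infty$. Then
\[
\liminf_{t\to\infty}\|X(t)\|=0,\qquad\limsup_{t\to\infty}\|X(t)\|=\epsilon_*,\qquad\text{a.s.}
\]
\item[(C)] $\epsilon_*=+\infty$ and $\kappa>0$. Then
\[
\liminf_{t\to\infty}\|X(t)\|=0,\qquad\limsup_{t\to\infty}\|X(t)\|=+\infty,\qquad\text{a.s.}
\]
\item[(D)] $\kappa=0$. Then $\epsilon_*=+\infty$ and $\lim_{t\to\infty}\|X(t)\|=+\infty$ a.s.
\end{itemize}
\end{theorem}

For constant or periodic $A$, comparison of the limits superior shows that (A) and (B) are the first two classes of \cite{ACR}, while (C) and (D) partition the third. The results of \cite{ACR} on time averages are not revisited here.

The theorem also tests rates of escape. Let $\gamma$ be positive, non--decreasing and $C^1$, with $\gamma'/\gamma$ bounded. Then $X/\gamma$ solves \eqref{eq.X} with coefficients $A-(\gamma'/\gamma)I_d$ and $\sigma/\gamma$, which again obey \eqref{eq.cns} and \eqref{eq.stab}. Hence $\liminf_{t\to\infty}\|X(t)\|/\gamma(t)$ is a.s.\ zero or a.s.\ infinite, and the corresponding capacity decides which.

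\section{Explicit Conditions on $\sigma$ for Recurrence and Transience}\label{sec.explicit}

Our first test involves the integrals
\[
\mathcal{I}_{x,\delta}=\int_0^\infty\left(1+\|\sigma(t)\|_F^2\right)g(0,t)\,e^{-J_{x,\delta}(t)}\,dt
\]
and the condition that, for some $c_0>0$,
\begin{equation}\label{eq.three}
\sup_{t\geq0}\int_t^{t+1}\left(\|\sigma(u)\|_F^2-c_0\,s_3(\sigma(u))^2\right)^+du<+\infty .
\end{equation}
This holds in every dimension if $(\vartheta_n)$ is bounded. It also holds, however large or irregular $\sigma$ may be, if $s_1(\sigma(t))\leq Cs_3(\sigma(t))$ for all $t$.

\begin{theorem}\label{thm.integral}
Suppose that \eqref{eq.cns} and \eqref{eq.stab} hold.
\begin{itemize}
\item[(A)] If $\mathcal{I}_{x,\delta}<+\infty$ for some $\delta>0$, then $x\notin\LL$. In particular, \eqref{eq.test} implies that $X$ is transient.
\item[(B)] If $\sigma$ obeys \eqref{eq.three}, then
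\[
\LL=\{x\in\R^d:\ \mathcal{I}_{x,\delta}=+\infty\text{ for every }\delta>0\},
\]
and $X$ is transient if and only if \eqref{eq.test} holds.
\end{itemize}
\end{theorem}

The next result extends the recurrence of scalar equations, known from \cite{ACR,ACRscalar}, to the plane. Its hypothesis on $\sigma$ is automatic when $d=1$.

\begin{theorem}\label{thm.plane}
Suppose that \eqref{eq.cns} and \eqref{eq.stab} hold and that $d\leq2$. If there is $c_0>0$ such that $s_1(\sigma(t))\leq c_0s_d(\sigma(t))$ for all $t\geq0$, then $X$ is recurrent.
\end{theorem}

When the noise has low rank, it matters how the drift carries it into the other directions.

\begin{theorem}\label{thm.rank}
Let $A$ be constant, with all eigenvalues in the open left half--plane. Let $\sigma(t)=\eta(t)\sigma_0$, where $\sigma_0$ has rank $q\geq1$, and $\eta$ is continuous, positive and non--decreasing with $\sup_{t\geq0}\eta(t+1)/\eta(t)<+\infty$. Let $V$ be the range of $[\sigma_0,A\sigma_0,\ldots,A^{d-1}\sigma_0]$, let $n=\dim V$, and put
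\[
\phi(y)=\begin{cases}
y^{2-n},&q\geq3,\\
y^{2-n}/\log(2+y),&q=2,\\
y^{4/3-n},&q=1<n,\\
1,&q=n=1.
\end{cases}
\]
\begin{itemize}
\item[(A)] If $\int_0^\infty\phi(\eta(t))\,dt=+\infty$, then $X$ is recurrent and $\LL=V$.
\item[(B)] If $\int_0^\infty\phi(\eta(t))\,dt<+\infty$, then $X$ is transient.
\end{itemize}
\end{theorem}

\begin{example}
Let $e_i$ denote the standard basis vectors. Take $d=2$, $\eta(t)=(1+t)^\alpha$ with $\alpha\geq0$, and
\[
A=\begin{pmatrix}0&1\\-1&-1\end{pmatrix},\qquad\sigma_0=e_2 .
\]
Then $q=1$ and $n=2$, so $X$ is transient if $\alpha>3/2$, and $\LL=\R^2$ if $\alpha\leq3/2$. If $A$ is replaced by $-I_2$, then $n=1$ and $X$ is recurrent for every $\alpha$. It is also recurrent for every $\alpha$ if $A$ is kept and $\sigma_0$ is replaced by $I_2/\sqrt2$, which has the same Frobenius norm. So no condition on $\sigma$ alone, and none on $A$ and $\|\sigma\|_F$ alone, separates cases (C) and (D) of Theorem~\ref{thm.class}.

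Next take $d=3$, $A=-I_3+e_3e_1^T$, $\sigma_0=[e_1,e_2]$ and $\eta(t)=(t+e)\log(t+e)$. Then $q=2$ and $n=3$, and $X$ is transient. However, $g(0,t)\asymp\eta(t)^{-3}$ by \eqref{eq.grank} below, so the integral in \eqref{eq.test} diverges. Thus $s_3$ cannot be replaced by $s_2$ in \eqref{eq.three}.
\end{example}

\section{A Key Theorem}\label{sec.key}

Let $N(s,t)=\int_s^t\Psi(t,u)\sigma(u)\,dB(u)$, and let $Y(t)=N(0,t)$ be the solution of \eqref{eq.X} with $\xi=0$. Then
\begin{equation}\label{eq.markov}
Y(t)=\Psi(t,s)Y(s)+N(s,t),\qquad s\leq t,
\end{equation}
where $N(s,t)$ is centred normal with covariance $\Sigma(s,t)$, and is independent of the path of $B$ up to time $s$. Write
\[
p_{x,\delta}(E)=\PP\left[\|Y(t)-x\|<\delta\text{ for some }t\in E\right].
\]

\begin{theorem}\label{thm.key}
Suppose that \eqref{eq.cns} and \eqref{eq.stab} hold, and let $x\in\R^d$ and $\delta>0$. There are $c,C>0$, depending only on $d,a,K,\lambda,\|x\|$ and $\delta$, such that for every interval $E\subseteq[0,\infty)$
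\[
p_{x,4\delta}(E)\geq c\Cp_{x,\delta}E,\qquad p_{x,\delta}(E)\leq C\Cp_{x,3\delta}E .
\]
\end{theorem}

\subsection{Preliminary estimates}
We need bounds for normal vectors which are uniform in the covariance.

\begin{lemma}\label{lem.gauss}
Let $Z$ be a centred normal vector in $\R^d$ with covariance $S$, possibly singular. Put $g_S=\det(I_d+S)^{-1/2}$, let $\zeta$ be standard normal in $\R^d$, and let $\rho>0$ and $z\in\R^d$. Then
\begin{itemize}
\item[(i)] $\PP[\|Z\|<\rho]\geq\PP[\|\zeta\|<\rho]\,g_S$;
\item[(ii)] $\PP[\|Z-z\|<\rho]\leq e^{\rho^2/2}g_S$;
\item[(iii)] $\PP[\|Z-z\|<\rho]\leq e^{(\|z\|+\rho)^2/2}g_Se^{-J}$, where $J=\inf\{\frac12\|v\|^2:\|S^{1/2}v-z\|<\rho\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $M=S^{1/2}(I_d+S)^{-1/2}$, so that $\|M\|\leq1$. Writing $Z=S^{1/2}\zeta$ and changing variables, we get
\begin{equation}\label{eq.tilt}
\EE\big[e^{-\|Z\|^2/2}f(Z)\big]=g_S\,\EE[f(M\zeta)]
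\end{equation}
for Borel $f\geq0$. This gives (i). Completing the square gives
\[
\EE\big[e^{-\|Z-z\|^2/2}\big]=g_Se^{-\langle z,(I_d+S)^{-1}z\rangle/2}\leq g_S,
\]
which implies (ii). For (iii), the set $U=\{u:\|Mu-z\|<\rho\}$ is convex, and each $u\in U$ obeys $\|u\|^2\geq\|(I_d+S)^{-1/2}u\|^2\geq2J$. If $0<J<\infty$, then $U$ lies in a half--space at distance $\sqrt{2J}$ from the origin, so $\PP[\zeta\in U]\leq e^{-J}$. This bound is trivial if $J=0$ or $J=\infty$. Now apply \eqref{eq.tilt}.
\end{proof}

We also use the shift formula
\begin{equation}\label{eq.shift}
\EE\big[e^{\langle\theta,Z\rangle}f(Z)\big]=e^{\langle\theta,S\theta\rangle/2}\,\EE[f(Z+S\theta)],\qquad\theta\in\R^d .
\end{equation}

\subsection{Proof of the lower bound}
Write $J=J_{x,\delta}$, and put $\gamma=\delta/(\|x\|+2\delta)\leq1/2$ and $\epsilon=\gamma\delta$. We first show that whenever $J(t)<\infty$ there is $\theta_t\in\R^d$ with
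\begin{equation}\label{eq.theta}
\|\Sigma(t)\theta_t-x\|<3\delta,\qquad
\tfrac12\langle\theta_t,\Sigma(t)\theta_t\rangle+\epsilon\|\theta_t\|<J(t)+1 .
\end{equation}
Let $S=\Sigma(t)$ and $j=J(t)+1$. Choose $v$ with $\|v\|^2<2j$ and $\|S^{1/2}v-x\|<\delta$. Put $\alpha=\delta^2/(2j)$ and $\theta=(S+\alpha I_d)^{-1}S^{1/2}v$. By the spectral theorem,
\[
\langle\theta,S\theta\rangle\leq\|v\|^2<2j,\qquad\|\theta\|\leq\frac{\|v\|}{2\sqrt\alpha}<\frac j\delta .
\]
Since $S\theta=S^{1/2}v-\alpha\theta$ and $\alpha\|\theta\|<\delta/2$, we have $\|S\theta-x\|<2\delta$. Take $\theta_t=(1-\gamma)\theta$. The first inequality in \eqref{eq.theta} holds because $\gamma\|S\theta\|<\delta$. The left side of the second is less than $(1-\gamma)j+\gamma j=j$.

The conditions \eqref{eq.theta} are open in $\theta_t$. We may therefore redefine $\theta_t$ as the first vector which satisfies them in a fixed enumeration of $\mathbb{Q}^d$. Then $t\mapsto\theta_t$ is Borel. Define
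\[
f_t(z)=\exp\left(\langle\theta_t,z\rangle-\tfrac12\langle\theta_t,\Sigma(t)\theta_t\rangle\right)
\mathbf{1}_{\{\|z-\Sigma(t)\theta_t\|<\epsilon\}} .
\]
By \eqref{eq.theta}, $f_t\leq e^{J(t)+1}$, and $f_t(z)=0$ unless $\|z-x\|<4\delta$. By \eqref{eq.shift} and Lemma~\ref{lem.gauss},
\begin{equation}\label{eq.first}
\EE[f_t(Y(t))]=\PP[\|Y(t)\|<\epsilon]\asymp g(0,t).
\end{equation}

Let $s\leq t$ and $\|y\|\leq\|x\|+4\delta$. We estimate $m=\EE[f_t(\Psi(t,s)y+N(s,t))]$ in two ways. The bound on $f_t$ and Lemma~\ref{lem.gauss}(ii) give $m\leq Cg(s,t)e^{J(t)+1}$. On the other hand, \eqref{eq.shift}, the inequality $\Sigma(s,t)\leq\Sigma(t)$ and Lemma~\ref{lem.gauss}(ii) give $m\leq Cg(s,t)e^{\langle\theta_t,\Psi(t,s)y\rangle}$. As $\|\theta_t\|\leq(J(t)+1)/\epsilon$, these combine to
\[
m\leq Cg(s,t)e^{b(J(t)+1)},\qquad
b=\min\left\{1,\ \epsilon^{-1}K(\|x\|+4\delta)e^{-\lambda(t-s)}\right\}.
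\]
By convexity $e^{bJ(t)}\leq1+b(e^{J(t)}-1)$, and $b\leq C/(1+(t-s)^2)$. Hence $m\leq Cg(0,t)k_{x,\delta}(s,t)$. If $J(s)$ and $J(t)$ are finite, then conditioning on $Y(s)$ and using \eqref{eq.markov} and \eqref{eq.first} yields
\begin{equation}\label{eq.second}
\EE[f_s(Y(s))f_t(Y(t))]\leq Cg(0,s)g(0,t)k_{x,\delta}(s,t).
\end{equation}

Let $\nu$ be a probability measure on $E$ of finite energy. Since $\nu([0,t])>0$ for $\nu$--almost every $t$, the function $J$ is finite $\nu$--a.e. Put
\[
U=\int\frac{f_t(Y(t))}{g(0,t)}\,\nu(dt).
\]
Then $\EE[U]\geq c$ by \eqref{eq.first}, and $\EE[U^2]\leq C\mathcal{E}_{x,\delta}(\nu)$ by \eqref{eq.second}. By the Cauchy--Schwarz inequality,
\[
p_{x,4\delta}(E)\geq\PP[U>0]\geq\frac{(\EE[U])^2}{\EE[U^2]}\geq\frac{c}{\mathcal{E}_{x,\delta}(\nu)} .
\]
Taking the supremum over $\nu$ proves the lower bound.

\subsection{Proof of the upper bound}
Now write $J=J_{x,3\delta}$. Paths are continuous and the ball is open, so it suffices to bound $p=p_{x,\delta}(F)$ for finite sets $F\subset E$ with $p>0$. Let $\tau$ be the first $s\in F$ with $\|Y(s)-x\|<\delta$, and let $\pi(s)=\PP[\tau=s]$. All sums below run over points at which $\pi$ is positive, and $\sum_s\pi(s)=p$.

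Fix $t\geq0$. The events $\{\tau=s,\ \|N(s,t)\|<\delta\}$, $s\leq t$, are disjoint. By independence and Lemma~\ref{lem.gauss}(i), they have probabilities at least $c\pi(s)g(s,t)$. On each of them $\|Y(t)\|<K(\|x\|+\delta)+\delta$. Lemma~\ref{lem.gauss}(ii) therefore gives
\begin{equation}\label{eq.far}
\sum_{s\leq t}\pi(s)g(s,t)\leq Cg(0,t).
\end{equation}
Choose $h\in(0,1]$ with $(e^{ah}-1)(\|x\|+\delta)\leq\delta$. If $t-h\leq s\leq t$, then $\|\Psi(t,s)-I_d\|\leq e^{ah}-1$, so $\|Y(t)-x\|<3\delta$ on the corresponding event. By Lemma~\ref{lem.gauss}(iii),
\begin{equation}\label{eq.near}
\sum_{t-h\leq s\leq t}\pi(s)g(s,t)\leq C_1g(0,t)e^{-J(t)},\qquad t\geq0 .
\end{equation}
In particular, $J(t)<\infty$ when $\pi(t)>0$. At such points put
\[
\mu(t)=\frac{\pi(t)e^{J(t)}}{g(0,t)},\qquad u(s)=\sum_{s\leq t\leq s+h}g(s,t)\mu(t).
\]
Multiplying \eqref{eq.near} by $\mu(t)$ and summing gives $\sum_s\pi(s)u(s)\leq C_1p$. Hence the set $G=\{s:\pi(s)>0,\ u(s)\leq2C_1\}$ has $\pi(G)\geq p/2$.

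Let $s\geq0$, and let $E'\subset[s,\infty)$ be an interval of length $h$ which meets $G$. If $s'$ is the first point of $G\cap E'$, then \eqref{eq.gmono} gives
\[
\sum_{t\in G\cap E'}g(s,t)\mu(t)\leq u(s')\leq2C_1 .
\]
Dividing $[s,\infty)$ into intervals of length $h$, we obtain
\begin{equation}\label{eq.forward}
\sum_{t\in G,\ t\geq s}\frac{g(s,t)\mu(t)}{1+(t-s)^2}\leq\sum_{i=0}^\infty\frac{2C_1}{1+i^2h^2}\leq C .
\end{equation}
Let $\pi_G$ be the restriction of $\pi$ to $G$. By \eqref{eq.far} and \eqref{eq.forward},
\[
\mathcal{E}_{x,3\delta}(\pi_G)\leq\sum_t\pi(t)\sum_{s\leq t}\frac{\pi(s)g(s,t)}{g(0,t)}
+\sum_s\pi(s)\sum_{t\in G,\ t\geq s}\frac{g(s,t)\mu(t)}{1+(t-s)^2}\leq Cp .
\]
The probability measure $\pi_G/\pi(G)$ therefore has energy at most $4C/p$. Thus $p\leq4C\Cp_{x,3\delta}E$, and Theorem~\ref{thm.key} is proved.\qed

\section{Proofs of Theorems~\ref{thm.limit} and \ref{thm.class}}

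From here on, constants may also depend on $A$ and $\sigma$, but never on the time variables.

\subsection{Proof of Theorem~\ref{thm.limit}}
Let $\Delta(x)=\liminf_{t\to\infty}\|X(t)-x\|$. For each $s$ we have $X(t)-N(s,t)=\Psi(t,s)X(s)\to0$ as $t\to\infty$. So $\Delta(x)$ does not depend on $\xi$, and it is determined by the increments of $B$ after time $s$. By Kolmogorov's zero--one law it is a.s.\ equal to a constant $\Delta_0(x)\in[0,\infty]$. We have $\Delta(x)\leq\Delta(x')+\|x-x'\|$, and likewise for $\Delta_0$. Almost surely the two functions agree on $\mathbb{Q}^d$, and hence everywhere. The limit set is thus a.s.\ equal to $\{x:\Delta_0(x)=0\}$.

If $\Delta_0(x)=0$, then $p_{x,\delta}([T,\infty))=1$ for all $T$ and $\delta$, and the upper bound in Theorem~\ref{thm.key} gives $x\in\LL$. Conversely, let $x\in\LL$ and $\delta>0$. The lower bound gives $\lim_{T\to\infty}p_{x,4\delta}([T,\infty))>0$. So $\Delta(x)\leq4\delta$ with positive probability, whence $\Delta_0(x)\leq4\delta$. As $\delta$ is arbitrary, $\Delta_0(x)=0$.

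Finally, if $|b|\leq1$, replacing $v$ by $bv$ shows that $J_{bx,\delta}\leq J_{x,\delta}$. Hence $\Cp_{bx,\delta}\geq\Cp_{x,\delta}$, which proves the last assertion.\qed

\subsection{From capacities to integrals}
The following proposition will be used with three different weights. Put
\[
\beta(s,t)=\frac{g(0,s)g(s,t)}{g(0,t)},\qquad s\leq t.
\]

\begin{proposition}\label{prop.w}
Suppose that \eqref{eq.cns} and \eqref{eq.stab} hold. Let $w\in C([0,\infty);(0,\infty))$ and
\[
\LL_w=\left\{x:\int_0^\infty g(0,t)e^{-J_{x,\delta}(t)}w(t)\,dt=+\infty\text{ for every }\delta>0\right\}.
\]
\begin{itemize}
\item[(i)] If $\inf_{s\geq0}\int_s^{s+h}g(s,t)w(t)\,dt>0$ for each $h\in(0,1]$, then $\LL\subseteq\LL_w$.
\item[(ii)] If there is $C_0$ such that
\begin{gather}
\int_s^{s+1}g(s,t)w(t)\,dt\leq C_0,\qquad s\geq0,\label{eq.w1}\\
\int_0^t\big(\beta(s,t)-C_0g(0,s)\big)^+w(s)\,ds\leq C_0,\qquad t\geq0,\label{eq.w2}
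\end{gather}
then $\LL_w\subseteq\LL$.
\end{itemize}
\end{proposition}

\begin{proof}
For (i), take a finite set $F\subset[T,\infty)$, multiply \eqref{eq.near} by $w(t)$ and integrate over $t\geq T$. The left side is at least $c\,p_{x,\delta}(F)$. Hence
\[
p_{x,\delta}([T,\infty))\leq C\int_T^\infty g(0,t)e^{-J_{x,3\delta}(t)}w(t)\,dt .
\]
If $x\in\LL$, the left side equals $1$ for all $T$, so the integral diverges.

For (ii), let $x\in\LL_w$, $\delta>0$ and $T\geq0$. Choose $T'$ so that $\nu(dt)=g(0,t)e^{-J_{x,\delta}(t)}w(t)\,dt$ is a probability measure on $[T,T']$. By \eqref{eq.w2}, for $t\in[T,T']$,
\[
\int_T^t\frac{g(s,t)}{g(0,t)}\,\nu(ds)=\int_T^t\beta(s,t)e^{-J_{x,\delta}(s)}w(s)\,ds\leq2C_0 .
\]
By \eqref{eq.gmono} and \eqref{eq.w1}, for every $s$,
\[
\int_s^\infty\frac{g(s,t)w(t)}{1+(t-s)^2}\,dt\leq\sum_{i=0}^\infty\frac1{1+i^2}\int_{s+i}^{s+i+1}g(s+i,t)w(t)\,dt\leq3C_0 .
\]
Integrating these bounds against $\nu$ gives $\mathcal{E}_{x,\delta}(\nu)\leq5C_0$. So $\Cp_{x,\delta}[T,\infty)\geq1/(5C_0)$ for all $T$ and $\delta$, and $x\in\LL$.
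\end{proof}

\subsection{Proof of Theorem~\ref{thm.class}}
If $\kappa>0$, then $0\in\LL$ and $X$ is recurrent. If $\kappa=0$, then $0\notin\LL$, so $\LL$ is empty by the last assertion of Theorem~\ref{thm.limit}, and $X$ is transient. It remains to show that $\limsup_{t\to\infty}\|X(t)\|=\epsilon_*$ a.s.\ in all cases.

Suppose first that $\|\Sigma(t_j)\|\to\infty$ for some $t_j\to\infty$. For $t_j\leq t\leq t_j+1$ we have $\Sigma(t)\geq\Psi(t,t_j)\Sigma(t_j)\Psi(t,t_j)^T$ and $\|\Psi(t,t_j)^{-1}\|\leq e^a$. Thus $\|\Sigma(t)\|\geq e^{-2a}\|\Sigma(t_j)\|$, and $\epsilon_*=+\infty$. Also $g(0,t_j)\to0$, so $\|X(t_j)\|\to\infty$ in probability by Lemma~\ref{lem.gauss}(ii). Hence the limit superior is a.s.\ infinite.

Suppose now that $\Sigma$ is bounded. Then $g\asymp1$, so both parts of Proposition~\ref{prop.w} apply with $w=1$, and
\[
\LL=\left\{x:\int_0^\infty e^{-J_{x,\delta}(t)}\,dt=+\infty\text{ for every }\delta>0\right\}.
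\]
In particular $0\in\LL$. By continuity, the path then meets each sphere about the origin of positive radius less than $\limsup_{t\to\infty}\|X(t)\|$ at arbitrarily large times. So this limit superior equals $\sup_{x\in\LL}\|x\|$ a.s.

If $x\in\LL$ and $0<\delta<\|x\|$, then $J_{x,\delta}(t)\geq(\|x\|-\delta)^2/(2\|\Sigma(t)\|)$, so $\|x\|-\delta\leq\epsilon_*$. Hence $\sup_{x\in\LL}\|x\|\leq\epsilon_*$. Conversely, let $\epsilon>\sup_{x\in\LL}\|x\|$. By compactness, the sphere of radius $\epsilon$ is covered by finitely many open balls, with centres $x_i$ and radii $\delta_i$, such that each $e^{-J_{x_i,\delta_i}}$ is integrable. If $\Sigma(t)\neq0$, this sphere contains an eigenvector for the largest eigenvalue of $\Sigma(t)$. It has the form $\Sigma(t)^{1/2}v$ with $\|v\|^2=\epsilon^2/\|\Sigma(t)\|$. Therefore
\[
\exp\left(-\frac{\epsilon^2}{2\|\Sigma(t)\|}\right)\leq\sum_ie^{-J_{x_i,\delta_i}(t)},\qquad t\geq0,
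\]
and $\epsilon_*\leq\epsilon$.\qed

\section{Proof of Theorem~\ref{thm.integral}}

Throughout this section $w=1+\|\sigma\|_F^2$. Since $\|\Sigma(s,t)\|\leq K^2\int_s^tw(u)\,du$ and $w\geq1$, a substitution gives
\[
\int_s^{s+h}g(s,t)w(t)\,dt\geq\int_0^h(1+K^2v)^{-d/2}\,dv>0 .
\]
Part (A) follows from Proposition~\ref{prop.w}(i), the statement on transience being the case $x=0$.

For part (B) we must verify \eqref{eq.w1} and \eqref{eq.w2}. Call a $C^1$ symmetric matrix function $R$ on an interval \emph{admissible} if $R\geq K^{-2}I_d$ and, for one fixed choice of sign,
\[
R'=AR+RA^T\pm\sigma\sigma^T+D,\qquad\|D\|\leq2a .
\]
The trace computation in the next proof is a continuous--time form of the elliptical potential lemma with a general exponent; see \cite{CVA}.

\begin{lemma}\label{lem.pot}
Suppose that \eqref{eq.cns}, \eqref{eq.stab} and \eqref{eq.three} hold. There is $C$ such that, whenever $R_1$ and $R_2$ are admissible on an interval $E\subset[0,\infty)$ of length at most $1$,
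\[
\int_E\det\left(R_1(u)^{-1}+R_2(u)^{-1}\right)^{5/12}w(u)\,du\leq C .
\]
\end{lemma}

\begin{proof}
If $R$ is admissible, then
\[
-4\frac{d}{du}\tr R^{-1/4}=\tr(R^{-5/4}R')
=\pm\tr(R^{-5/4}\sigma\sigma^T)+2\tr(AR^{-1/4})+\tr(R^{-5/4}D).
\]
The last two terms, and $\tr R^{-1/4}$ itself, are bounded in terms of $d$, $a$ and $K$. Integration gives
\begin{equation}\label{eq.trace}
\int_E\tr(R^{-5/4}\sigma\sigma^T)\,du\leq C .
\end{equation}
Let $M=R_1^{-1}+R_2^{-1}$, so that $\|M\|\leq2K^2$. Fix a time at which $s_3(\sigma)>0$. Let $z_1,\ldots,z_d$ be orthonormal eigenvectors of $\sigma\sigma^T$, in decreasing order of eigenvalue. Hadamard's inequality gives $\det M\leq C\max_{i\leq3}\langle z_i,Mz_i\rangle^3$. Jensen's inequality gives $\langle z,R^{-1}z\rangle^{5/4}\leq\langle z,R^{-5/4}z\rangle$ for unit vectors $z$. Hence
\begin{align*}
s_3(\sigma)^2(\det M)^{5/12}
&\leq Cs_3(\sigma)^2\sum_{i=1}^3\big\langle z_i,(R_1^{-5/4}+R_2^{-5/4})z_i\big\rangle\\
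&\leq C\tr\big((R_1^{-5/4}+R_2^{-5/4})\sigma\sigma^T\big).
\end{align*}
The resulting bound is trivial when $s_3(\sigma)=0$. By \eqref{eq.trace}, the left side has bounded integral over $E$. By \eqref{eq.three}, so does $(w-c_0s_3(\sigma)^2)^+$. As $\det M$ is bounded, the lemma follows.
\end{proof}

For fixed $s$, the function $R(t)=I_d+\Sigma(s,t)$ is admissible on $[s,\infty)$, with the plus sign and $D=-A-A^T$. Since $\det R^{-1}\leq1$, we have $g(s,t)\leq\det(2R(t)^{-1})^{5/12}$. Lemma~\ref{lem.pot} with $R_1=R_2=R$ gives \eqref{eq.w1}.

Now fix $t$, and for $0\leq s\leq t$ put
\[
W(s)=(I_d+\Sigma(s))^{-1},\qquad H(s)=\Psi(t,s)^T(I_d+\Sigma(s,t))^{-1}\Psi(t,s).
\]
Then $H(s)\leq\rho(s)^2I_d$, where $\rho(s)=Ke^{-\lambda(t-s)}$. We have just seen that $W^{-1}$ is admissible. So is $H^{-1}$, with the minus sign and $D=0$, because
\[
\partial_s\Psi(t,s)^{-1}=A(s)\Psi(t,s)^{-1},\qquad
\partial_s\Sigma(s,t)=-\Psi(t,s)\sigma(s)\sigma(s)^T\Psi(t,s)^T .
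\]
From $\Sigma(t)=\Sigma(s,t)+\Psi(t,s)\Sigma(s)\Psi(t,s)^T$ we get
\[
\det(I_d+\Sigma(t))=\det(I_d+\Sigma(s,t))\det(I_d+H^{1/2}\Sigma(s)H^{1/2}).
\]
As $\Sigma(s)\leq W^{-1}$, it follows that
\[
\beta(s,t)^2\leq\det W\,\det(I_d+H^{1/2}W^{-1}H^{1/2})=\det(W+H).
\]
If $W\geq\rho^2I_d$, then $H\leq W$, and so $\beta(s,t)\leq2^{d/2}g(0,s)$. Otherwise $W+H$ has an eigenvalue at most $2\rho^2$, while all its eigenvalues are at most $1+K^2$. In that case $\det(W+H)^{1/12}\leq C\rho^{1/6}$. In both cases
\[
\big(\beta(s,t)-2^{d/2}g(0,s)\big)^+\leq Ce^{-\lambda(t-s)/6}\det(W(s)+H(s))^{5/12}.
\]
Multiply by $w(s)$, apply Lemma~\ref{lem.pot} on each interval $[t-i-1,t-i]\cap[0,t]$, and sum the geometric series. This proves \eqref{eq.w2}, and part (B) follows from Proposition~\ref{prop.w}(ii).\qed

\section{Proofs of Theorems~\ref{thm.plane} and \ref{thm.rank}}

\subsection{Proof of Theorem~\ref{thm.plane}}
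Let $\mu(dt)=\|\sigma(t)\|_F^2\,dt$ and $m(t)=\mu[(t-1)^+,t]$. By \eqref{eq.stab} and the hypothesis on $\sigma$,
\begin{equation}\label{eq.plane}
\|\Sigma(t)\|\leq C\max_{u\leq t}m(u),\qquad
\Sigma(s,t)\geq c\,\mu[s,t]\,I_d\quad\text{if }0\leq t-s\leq1 .
\end{equation}
If $m$ is bounded, then so is the kernel $k$, and $\kappa>0$.

Otherwise, for $j\geq0$ let $t_j$ be the first time at which $m=2^j$. These times increase to infinity. For $j\geq1$ put $u_j=\max\{t_j-1,t_{j-1}\}$. Then
\[
\mu[u_j,t_j]\geq m(t_j)-m(t_{j-1})=2^{j-1}.
\]
Choose $v_j\in(u_j,t_j)$ so that $E_j=[v_j,t_j]$ has $\mu(E_j)=2^{j-2}$. Then $\mu[u_j,v_j]\geq2^{j-2}$.

Let $t\in E_j$. By \eqref{eq.plane}, $g(0,t)\geq c2^{-jd/2}$. If $s\leq t_{j-1}$, then $g(s,t)\leq g(u_j,t)\leq C2^{-jd/2}$, so $k(s,t)\leq C$. If $s\in E_j$ and $s\leq t$, then, because $d\leq2$,
\[
k(s,t)\leq C\left(\frac{2^j}{1+\mu[s,t]}\right)^{d/2}\leq\frac{C2^j}{1+\mu[s,t]} .
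\]
Thus the probability measure $\nu_j=2^{2-j}\mu|_{E_j}$ has energy at most $C\log(1+2^{j-2})\leq Cj$.

Given $l\geq1$, choose $l'$ so that $\Lambda=\sum_{j=l}^{l'}1/j\geq1$, and put $\nu=\Lambda^{-1}\sum_{j=l}^{l'}\nu_j/j$. This is a probability measure on $[t_{l-1},\infty)$, and
\[
\mathcal{E}(\nu)\leq C+\Lambda^{-2}\sum_{j=l}^{l'}\frac{Cj}{j^2}\leq2C .
\]
The bound does not depend on $l$. Hence $\kappa>0$, and $X$ is recurrent.\qed

\subsection{Proof of Theorem~\ref{thm.rank}}
By moving a constant factor from $\sigma_0$ to $\eta$, we may assume that $\eta\geq2$. Put
\[
Q(u)=\int_0^ue^{Av}\sigma_0\sigma_0^Te^{A^Tv}\,dv,\qquad
\Gamma(y,u)=\det(I_d+y^2Q(u))^{-1/2}.
\]
For $0<u\leq\infty$, we have $Q(u)z=0$ if and only if $\sigma_0^Te^{A^Tv}z$ vanishes identically in $v$, that is, if and only if $z\perp V$. So $Q(u)$ has range $V$. The hypotheses on $\eta$ give
\begin{equation}\label{eq.Sigrank}
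c\,\eta(t)^2Q(\min\{t-s,1\})\leq\Sigma(s,t)\leq\eta(t)^2Q(t-s).
\end{equation}
Consequently
\begin{equation}\label{eq.grank}
\begin{aligned}
g(s,t)&\asymp\eta(t)^{-n}&&\text{if }t-s\geq1\text{ or }s=0,\\
g(s,t)&\asymp\Gamma(\eta(t),t-s)\asymp\Gamma(\eta(s),t-s)&&\text{if }t-s\leq1 .
\end{aligned}
\end{equation}

We claim that
\begin{equation}\label{eq.green}
\int_0^1\Gamma(y,u)\,du\asymp\frac1{y^n\phi(y)},\qquad y\geq2 .
\end{equation}
This rests on the familiar small--time orders of the eigenvalues $\ell_1(u)\geq\cdots\geq\ell_d(u)$ of $Q(u)$, which we derive for completeness. For unit vectors $z$,
\[
\langle z,Q(u)z\rangle=\int_0^u\big\|\sigma_0^Tz+v(A\sigma_0)^Tz+O(v^2)\big\|^2\,dv .
\]
For small $u$ this is at most $Cu$. It is at least $cu$ on the range of $\sigma_0$, and at most $Cu^3$ on the orthogonal complement of that range. Since
\[
\int_0^u\|z_1+vz_2\|^2\,dv\geq c\left(u\|z_1\|^2+u^3\|z_2\|^2\right),
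\]
it is also at least $cu^3$ on the range of $[\sigma_0,A\sigma_0]$, whose dimension exceeds $q$ if $n>q$. By the min--max principle and the monotonicity of $Q$, for $0<u\leq1$ we have
\[
\ell_i(u)\asymp u\quad(i\leq q),\qquad\ell_i(u)\leq Cu^3\quad(i>q),\qquad
\ell_{q+1}(u)\geq cu^3\quad\text{if }n>q .
\]
Hence $\Gamma(y,u)\leq C(1+y^2u)^{-q/2}$ for $u\leq1$, with a matching lower bound for $u\leq y^{-2/3}$. The integral in \eqref{eq.green} is therefore of order $y^{-2}$ if $q\geq3$, and of order $y^{-2}\log y$ if $q=2$. If $q=1<n$, the range $u\leq y^{-2/3}$ contributes a term of order $y^{-4/3}$. The remaining range contributes at most $Cy^{-4/3}$, because $\Gamma(y,u)\leq Cy^{-2}u^{-2}$. If $n=1$, then $\Gamma(y,u)\asymp(1+y^2u)^{-1/2}$ for all $u\leq1$, and the integral is of order $y^{-1}$. This proves \eqref{eq.green}.

Take $w=\eta^n\phi(\eta)$, which varies by a bounded factor on intervals of unit length. As $\Gamma(y,\cdot)$ is non--increasing, its integral over $[0,h]$ is at least $h$ times its integral over $[0,1]$. So \eqref{eq.grank} and \eqref{eq.green} give, for $0<h\leq1$,
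\[
ch\leq\int_s^{s+h}g(s,t)w(t)\,dt\leq C,\qquad\int_{(t-1)^+}^tg(s,t)w(s)\,ds\leq C .
\]
By \eqref{eq.grank} we also have $\beta(s,t)\leq Cg(0,s)$ if $t-s\geq1$, and $\beta(s,t)\leq Cg(s,t)$ if $t-s\leq1$. Thus all the hypotheses of Proposition~\ref{prop.w} hold, and $\LL=\LL_w$.

Finally, $g(0,t)w(t)\asymp\phi(\eta(t))$. If $x\in V$, then \eqref{eq.Sigrank} shows that $J_{x,\delta}$ is bounded on $[1,\infty)$. If $x\notin V$, then $J_{x,\delta}\equiv+\infty$ for small $\delta$. Hence $\LL=V$ if $\int_0^\infty\phi(\eta(t))\,dt$ diverges, and $\LL$ is empty if it converges.\qed

\end{document}
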